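\documentclass{article}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Bias}{\mathrm{Bias}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\one}{\mathbf{1}}

\title{Limits of Bias Correction and Bootstrap Accuracy for the Largest
Gaussian Mean, with or without Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper studies how much selection bias can be removed in estimating the
largest of $k$ parameters, and how accurately any bootstrap can approximate
the law of the estimation error, both uniformly in the parameters. We observe
$n$ independent draws from $N(\beta,I_k)$ with $\beta\in[-1,1]^k$, and allow
root mean squared error $\lambda/\sqrt n$ with $\lambda\ge10\sqrt{\log k}$. The
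privacy budget $\varepsilon\le1$ satisfies
$n\varepsilon^2\gtrsim\log(nk\lambda)$. Let
$\rho=\min\{1,k^{1/4}/\sqrt{\log\lambda}\}$. Up to powers of $\log 2k$, the
smallest worst-case bias is $\rho/\sqrt n$ and the smallest worst-case
Kolmogorov error of a bootstrap is $\rho/\lambda$. If $k\to\infty$ and
$\log\lambda=k^{o(1)}$, the smallest bias is asymptotic to
$\sqrt{(\log k)/(2n)}$, so only half of the worst-case bias of the sample
maximum can be removed. For fixed $\varepsilon$ and estimators with bounded
mean squared error, the threshold for attaining bias $o(n^{-1/2})$ is
$k=(\log n)^{2+o(1)}$. The lower bounds hold for all procedures, and the upper
bounds are attained by $\varepsilon$-differentially private ones.
\end{abstract}

\section{Introduction}

Selection bias is the tendency of the largest of several estimates to exceed
the largest of the parameters they estimate. With $k$ tied Gaussian means of
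unit variance and $n$ observations, it is about $\sqrt{2\log k/n}$. This is at
least of the order of the standard error, so a confidence interval (CI) for the
maximum has to take it into account.

Subgroup analysis is a typical setting. A trial reports the effect in its best
subgroup, and the report must also protect the participants. For this purpose
\citet{fu} combine differential privacy (DP) with the bias-corrected bootstrap
of \citet{guo}. They define a private bias-reduced estimate. Their Theorem~2
states that, at each fixed parameter value, the corrected bootstrap law
approaches the law of the estimation error in Kolmogorov distance.

A guarantee at each fixed parameter value leaves out near ties, where a
correction is hardest to calibrate. It is known that exact unbiasedness is
impossible. However, an analyst who already adds noise for privacy may be
willing to accept extra variance in return for a small bias, or an accurate
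bootstrap, at all parameter values at once. The question is how much variance
this takes.

In this paper, we answer the question for Gaussian data with identity
covariance and bounded means, under a mild condition on $n\varepsilon^2$. For
large $k$, bringing the worst-case bias down to one standard error requires
multiplying the variance by $\exp(k^{1/2+o(1)})$, and a private procedure does
it at this price. If the variance is multiplied by only $\exp(k^{o(1)})$, then
no correction has asymptotically smaller worst-case bias than subtracting a
fixed constant from the sample maximum.

\subsection{Related Literature}

\textbf{Inference for Extrema} Besides the bootstrap methods above,
\citet{andrews} study inference on a selected parameter, and \citet{kim}
construct confidence sets for the best index and the best mean. \citet{berman}
compare corrections of selection bias in experiments. \citet{viakhirev} give
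sharp distribution-free bounds on the bias of the uncorrected winner. Private
CIs and private resampling are studied by \citet{karwa}, \citet{ferrando} and
\citet{pandey}, among others.

\textbf{Impossibility Results} \citet{blumenthal} show that the larger of two
normal means has no unbiased estimator. \citet{doss} show that in such problems
the variance must diverge as the bias vanishes. \citet{hirano} rule out locally
unbiased and regular estimators of nondifferentiable functionals, and
\citet{leeb} show that the laws of shrinkage estimators cannot be estimated
uniformly. These results do not give the rate of the trade-off for a maximum.
\citet{derumigny} derive quantitative bias--variance inequalities from
divergences between distributions. For our problem, comparing $k$ tied means
with one randomly placed larger mean through the $\chi^2$ divergence forces a
variance that is only polynomial in $k$.

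\textbf{Polynomial Methods} The closest quantitative work concerns the absolute
value of a normal mean \citep{lepski,cai}. Since
$\max(a,b)=(a+b+|a-b|)/2$, the order $1/\sqrt{\log\lambda}$ of the bias for
$k=2$ is implicit there. We take from that work the use of moment matching and
of unbiased estimation of a smooth approximation. One-sided moment matching
appears in \citet{wu}. Our dependence on $k$ comes from the theorem of
\citet{nisan} that approximating the OR of $k$ bits takes degree of order
$\sqrt k$, and we adapt their use of Markov's inequality and Chebyshev
polynomials. A signed measure supported on squares is used by \citet{spalek},
and hard distributions are composed with OR by \citet{bun}.

\textbf{Summary} We know of no earlier result that gives the dependence on $k$
of the variance needed to remove selection bias, or the best uniform accuracy
of a bootstrap for the maximum.

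\subsection{Contribution}

In the Gaussian model of Section~2 and under condition \eqref{A}, we (1)
determine the smallest bias and the smallest uniform bootstrap error at a given
variance, up to powers of $\log 2k$; (2) find their exact asymptotic constants
when the variance is inflated by $\exp(k^{o(1)})$, assuming for the bootstrap
constant that the inflation is much larger than $\log k$; (3) construct private
procedures that attain the upper bounds; and (4) locate at
$k=(\log n)^{2+o(1)}$ the number of parameters beyond which no estimator with
bounded mean squared error has negligible bias.

\section{Preliminaries}

\subsection{Model and Selection Bias}

Let $\mathbf{x}_1,\dots,\mathbf{x}_n$ be independent $N(\beta,I_k)$ vectors with
$\beta\in[-1,1]^k$. The target is $\beta_{\max}=\max_j\beta_j$. We work on the
scale of the standard error and write
\[
\theta=\sqrt n\,\beta,\qquad
Y=n^{-1/2}\sum_{i=1}^n\mathbf{x}_i\sim N(\theta,I_k),\qquad
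M(\theta)=\max_j\theta_j .
\]
The statistic $Y$ is sufficient. Jensen's inequality, the usual bound on a
Gaussian maximum and the Gaussian Poincar\'e inequality give
\begin{equation}\label{naive}
0\le E\,M(Y)-M(\theta)\le\sqrt{2\log k},\qquad \operatorname{Var}M(Y)\le1 .
\end{equation}
The upper bound on the bias is asymptotically attained when all means are tied.

\subsection{Differential Privacy}

\textbf{Definition 1} (Differential privacy, \citealp{dwork}) A randomized
procedure $\mathcal A$ is $\varepsilon$-DP if
$P(\mathcal A(x)\in O)\le e^\varepsilon P(\mathcal A(x')\in O)$ for every
measurable $O$ and all data sets $x,x'$ that differ in one record.

We use only the Laplace mechanism. If one record can change a real statistic by
at most $s\varepsilon$, then adding $s\xi$ makes it $\varepsilon$-DP. Here and
below, $\xi$ has density $e^{-|x|}/2$.

\subsection{Bootstrap Error}

A procedure is any randomized rule that outputs an estimate $\hat\beta_{\max}$
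and a distribution function $\hat F$. Put $T=\sqrt n\,\hat\beta_{\max}$ and
$W=T-M(\theta)$. The function $\hat F$ estimates the law of $W$. It may come
from a bootstrap with any correction and any tuning rule, or from any other
method.

\textbf{Definition 2} (Spread, bias and bootstrap error) A procedure has spread
at most $\lambda$ if $\sup_\beta EW^2\le\lambda^2$. Its bias and bootstrap error
are
\[
\Bias=\sup_\beta|EW|,\qquad
\Err=\sup_\beta E\sup_{x\in\R}\bigl|\hat F(x)-P(W\le x)\bigr| .
\]
Let $B(\lambda)$ and $D(\lambda)$ be the infima of $\Bias$ and $\Err$ over
$\varepsilon$-DP procedures with spread at most $\lambda$.

Thus $\Err$ is the distance in Theorem~2 of \citet{fu}, made uniform in
$\beta$. Throughout, $c$ and $C$ denote positive absolute constants,
\[
L=\log(2k),\qquad \rho=\min\Bigl\{1,\frac{k^{1/4}}{\sqrt{\log\lambda}}\Bigr\},
\]
and we assume that, for a sufficiently large absolute constant $C_0$,
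\begin{equation}\label{A}
k\ge2,\qquad 0<\varepsilon\le1,\qquad \lambda\ge10\sqrt{\log k},\qquad
n\varepsilon^2\ge C_0\log(nk\lambda).
\end{equation}

\section{Private Bias Correction with a Given Spread}

This section describes two procedures, one for moderate and one for very large
spread. Both first clip every data entry to $[-R,R]$, where
$R=1+\sqrt{2\log(nk\lambda^8)}$. Let $Y^c$ be $Y$ computed from the clipped
data. By \eqref{A}, one record changes $Y^c$ by at most
$2R/\sqrt n\le\varepsilon$ in the maximum norm.

\subsection{Half Correction}

The first procedure subtracts the midpoint $b_k=\sqrt{(\log k)/2}$ of the range
in \eqref{naive}. It releases
\begin{equation}\label{half}
T=M(Y^c)-b_k+\xi+U,\qquad U\sim\mathrm{Unif}[-v,v],\qquad
v^2=3\{\lambda^2-(b_k+2)^2\},
\end{equation}
and takes $\hat F$ to be the distribution function of $U$. The noise $\xi$
provides privacy. The independent noise $U$ uses the rest of the spread to make
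the law of $W$ nearly free of $\beta$.

\subsection{Polynomial Correction}

The second procedure approximates $M$ by a function that has an unbiased
estimator. It depends on a parameter $\sigma\ge1$ and has three ingredients.

\textbf{Smooth Threshold}: Let $m=\lceil2L\rceil$. Let $V_0$ have density
proportional to $\{\sin(x/(2m))/(x/(2m))\}^{2m}$, and let $\psi$ be the
distribution function of $V=V_0+4m$.

\textbf{Low-Degree Test for the Maximum}: Let $d=\lceil\sqrt k\,L/2\rceil$ and
let $\mathsf T_d$ be the Chebyshev polynomial of degree $d$. Let $Q$ be the
multilinear polynomial such that, for $s\in\{0,1\}^k$,
\[
Q(s)=\mathsf T_d\Bigl(\frac{k+1-2\sum_js_j}{k-1}\Bigr)\Big/
\mathsf T_d\Bigl(\frac{k+1}{k-1}\Bigr).
\]
The function
\begin{equation}\label{H}
H(\theta)=Q\bigl(\psi(\sigma\theta_1),\dots,\psi(\sigma\theta_k)\bigr)
\prod_{j=1}^k\{1-\psi(\sigma\theta_j/k)\}
\end{equation}
approximates the indicator of $\{M(\theta)\le0\}$.

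\textbf{Deconvolution}: Expanding $Q$ writes $H$ as a linear combination of
products $\prod_ju_j(\theta_j)$. Let $\tilde H$ be obtained by replacing each
factor $u$ with $\tilde u=\sum_{r\ge0}(-1/2)^ru^{(2r)}/r!$. With $\one$ the
vector of ones, define
\begin{equation}\label{Tsigma}
T_\sigma(y)=\int_\R\bigl(1\{z\ge0\}-\tilde H(y-z\one)\bigr)\,dz .
\end{equation}
Each product has at most $d$ rapidly varying factors. For this reason the cost
of deconvolution is exponential in $d$ rather than in $k$.

Algorithm~\ref{alg} combines the two procedures, with $C_3$ a large absolute
constant. Its $\hat F$ is nonrandom and continuous, so the coverage of its
confidence limit is within $\Err$ of $1-\alpha$ for all $\alpha$ and $\beta$.

\begin{algorithm}[h]
\KwData{$\mathbf{x}_1,\dots,\mathbf{x}_n$ and the spread $\lambda$}
\KwResult{Private estimate and lower confidence limit for $\beta_{\max}$}
Clip the data and compute $Y^c$\;
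\eIf{$\log\lambda<C_3\sqrt k\,L^2$}{
Take $T$ and $\hat F$ from the half correction \eqref{half}\;
}{
Set $\sigma^2=\log\lambda/(C_3\sqrt k\,L)$ and
$T=T_\sigma(Y^c)+\lambda\xi/2$\;
Let $\hat F$ be the distribution function of $\lambda\xi/2$\;
}
Report the estimate $T/\sqrt n$ and the limit
$\{T-\hat F^{-1}(1-\alpha)\}/\sqrt n$.
\caption{Private inference on the maximum with spread $\lambda$}\label{alg}
\end{algorithm}

\section{Optimality Theory}

Theorem~\ref{rate} gives the trade-off over the whole range \eqref{A}, and
Theorem~\ref{sharp} gives exact constants in part of it. In both, the upper
bounds are attained by Algorithm~\ref{alg}, and the lower bounds hold also for
procedures that are not private. The proofs are in the Appendix.

\begin{theorem}\label{rate}
Assume \eqref{A}, and let $S$ denote either $B(\lambda)$ or
$\lambda D(\lambda)$.
\begin{enumerate}
\item[(i)] We have $cL^{-2}\rho\le S\le CL^{3/2}\rho$.
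\item[(ii)] For every $a\in(0,1/2)$ there is $c_a>0$ such that, if
$\log\lambda\le k^a$, then $c_a\sqrt{\log k}\le S\le C\sqrt{\log k}$.
\end{enumerate}
\end{theorem}

By part (i), the range $a<1/2$ in part (ii) cannot be extended to any $a>1/2$.
For fixed $k$, part (i) shows that $D(\lambda)$ has exact order
$1/(\lambda\sqrt{\log\lambda})$.

\begin{theorem}\label{sharp}
Assume \eqref{A}, and let $k\to\infty$ with $\log\lambda=k^{o(1)}$. Then
\[
B(\lambda)=(1+o(1))\sqrt{\frac{\log k}{2}} .
\]
If in addition $\lambda/\sqrt{\log k}\to\infty$, then
\[
D(\lambda)=\frac{1+o(1)}{\lambda}\sqrt{\frac{\log k}{24}} .
\]
\end{theorem}

The idea of the lower bounds is as follows. Start with means whose maximum is
zero, and raise each to $\Delta$ independently with probability proportional to
$w$. As $w$ grows, the expected maximum climbs to $\Delta$ almost at once and
then stays flat. If the raised means are hard to detect, the expectation of any
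estimator is nearly a polynomial in $w$ of degree $O(\log\lambda)$. Markov's
inequality prevents a polynomial of low degree from having this shape. A
comparison of two priors uses only the climb. The exponential bound comes from
using the flat part as well.

\section{Application}

We now state what the theorems imply for the two goals of \citet{fu}, bias
reduction and bootstrap consistency. The lower bounds remain true when the
covariance is unknown, provided that $I_k$ is among its possible values.

\subsection{Bias-Reduced Estimates}

\begin{corollary}\label{logsq}
Fix $\varepsilon\in(0,1]$, $\gamma>0$ and $s\in(0,1/2]$. Let $n\to\infty$ with
$2\le k\le n$.
\begin{enumerate}
\item[(a)] If $k\ge(\log n)^{2+\gamma}$, then for large $n$ every estimator with
$\sup_\beta E(\hat\beta_{\max}-\beta_{\max})^2\le1$ satisfies
$\sup_\beta|E\hat\beta_{\max}-\beta_{\max}|\ge c_\gamma\sqrt{(\log k)/n}$, where
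$c_\gamma>0$ depends only on $\gamma$.
\item[(b)] If $k\le(\log n)^{2-\gamma}$, then some $\varepsilon$-DP estimator has
root mean squared error at most $n^{s-1/2}$ and bias $o(n^{-1/2})$, uniformly in
$\beta$.
\end{enumerate}
\end{corollary}

Part (a) does not even require consistency. Beyond about $(\log n)^2$
parameters, no cross-validation or iteration of the bootstrap that keeps the
mean squared error below one can improve the order of the worst-case bias of the
sample maximum.

\subsection{Uniform Bootstrap Consistency}

\begin{corollary}\label{unif}
If $k\ge2$ and $n\ge C\log(nk)$, every procedure with spread at most
$10\sqrt{\log k}$ has $\Err\ge c$. For fixed $k\ge2$, if $\Err\to0$ as
$n\to\infty$, then $\sup_\beta EW^2\to\infty$.
\end{corollary}

Hence pointwise bootstrap consistency cannot be made uniform for any estimator
with root mean squared error $O(n^{-1/2})$. This agrees with the qualitative
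results of \citet{hirano}. Theorems~\ref{rate} and \ref{sharp} say how quickly
the error can fall when the spread is allowed to grow.

\section{Conclusion}

For the largest of $k$ bounded Gaussian means under \eqref{A}, we have found the
variance needed for a given worst-case bias or bootstrap error. The bounds on
these errors match up to powers of $\log 2k$, and they are attained under
privacy. The polynomial correction serves to show that the exponent $1/2$ is
right; its variance is too large for routine use. Our upper bounds use the
identity covariance. Our lower bounds concern bias and estimation of the error
law, and we claim none for the coverage error of arbitrary confidence limits.
The exact powers of $\log k$ in Theorem~\ref{rate}(i) remain open.

\appendix
\section{Proofs of the Upper Bounds}

Write $Z$ for a standard normal variable, $\varphi$ for its density, and
$\|X\|_{L^2}=(EX^2)^{1/2}$. We use Bernstein's inequality
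\citep[Chapter~11]{boas}: if $u$ is entire of exponential type at most $\tau$
and belongs to $L^p(\R)$, with $p=1$ or $p=\infty$, then
$\|u'\|_p\le\tau\|u\|_p$.

Since $E(|Z|-t)_+^2\le e^{-t^2/2}$ for $t\ge0$, the Cauchy--Schwarz inequality
gives
\begin{equation}\label{clip}
E\|Y^c-Y\|_\infty^2\le nk\,e^{-(R-1)^2/2}=\lambda^{-8}.
\end{equation}

\subsection{The Half Correction}

By \eqref{A}, $\lambda\ge3(b_k+2)$, so $v$ is well defined and $v\ge\lambda$.
The procedure is $\varepsilon$-DP because $M$ is $1$-Lipschitz in the maximum
norm. Put $W_0=W-U$. By \eqref{naive} and \eqref{clip},
\[
|EW_0|\le b_k+\lambda^{-4},\qquad
\operatorname{Var}W_0\le(1+\lambda^{-4})^2+2 .
\]
Hence $\|W_0\|_{L^2}\le b_k+2$, and the spread is at most $\lambda$. We have
$P(W\le x)=E\hat F(x-W_0)$, and $\hat F$ is Lipschitz with constant $1/(2v)$.
Therefore
\begin{equation}\label{halfbound}
\Bias\le b_k+\lambda^{-4},\qquad
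\Err\le\frac{b_k+2}{2\sqrt3\sqrt{\lambda^2-(b_k+2)^2}} .
\end{equation}
This proves the upper bounds in Theorem~\ref{rate}(ii) and
Theorem~\ref{sharp}. It also proves the upper bound in Theorem~\ref{rate}(i)
when $\log\lambda<C_3\sqrt k\,L^2$, because then $\rho\ge c/L$.

\subsection{The Polynomial Correction}

\begin{lemma}\label{est}
For every $\sigma\ge1$ there is $\Lambda$ with
$\log\Lambda\le C\sqrt k\,L(\sigma^2+L)$ such that, for all
$\theta,y,y'\in\R^k$,
\begin{gather*}
|ET_\sigma(Y)-M(\theta)|\le CL/\sigma,\qquad |T_\sigma(y)-M(y)|\le\Lambda,\\
|T_\sigma(y)-T_\sigma(y')|\le\Lambda\|y-y'\|_\infty .
\end{gather*}
\end{lemma}

\begin{proof}
\emph{Step 1: the threshold.} The function $\psi$ is entire of exponential type
at most $1$. The unnormalized density of $V_0$ is at least $1-1/(12m)$ on
$[-1,1]$, so its integral is at least $1$. Hence
\begin{gather*}
\int_{-\infty}^0\psi=EV_-\le\int_{4m}^\infty x(2m/x)^{2m}dx
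\le16m4^{-m}\le Ck^{-2},\\
\int_0^\infty(1-\psi)=EV_+=4m+EV_-\le CL .
\end{gather*}

\emph{Step 2: approximation.} We have
\[
\mathsf T_d\Bigl(\frac{k+1}{k-1}\Bigr)
\ge\frac12\Bigl(\frac{\sqrt k+1}{\sqrt k-1}\Bigr)^d
\ge\frac12e^{2d/\sqrt k}\ge k .
\]
So $Q(0)=1$, and $|Q|\le1/k$ at the other points of $\{0,1\}^k$. For
$s\in[0,1]^k$, the value $Q(s)$ is the expectation of $Q$ at independent
Bernoulli variables with means $s_j$. With $t=M(\theta)-z$, this gives
\begin{align*}
|1-H(\theta-z\one)|&\le2k\psi(\sigma t)+k\psi(\sigma t/k)&&\text{if }t\le0,\\
|H(\theta-z\one)|&\le1-\psi(\sigma t)+k^{-1}\{1-\psi(\sigma t/k)\}
&&\text{if }t>0 .
\end{align*}
Integrating and using Step 1,
\begin{equation}\label{approx}
\int_\R\bigl|H(\theta-z\one)-1\{z\ge M(\theta)\}\bigr|\,dz\le CL/\sigma .
\end{equation}
Since $\int(1\{z\ge0\}-1\{z\ge M\})\,dz=M$, the function
$f(\theta)=\int(1\{z\ge0\}-H(\theta-z\one))\,dz$ satisfies
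$|f-M|\le CL/\sigma$ everywhere.

\emph{Step 3: deconvolution.} Write
$Q(s)=\sum_{|I|\le d}q_I\prod_{j\in I}s_j$. M\"obius inversion gives
$|q_I|\le2^{|I|}$, so $\sum_I|q_I|\le2(2k)^d$. In the term of \eqref{H} indexed
by $I$, the $j$th factor $u_j$ satisfies $0\le u_j\le1$ and $\|u_j'\|_1\le2$.
Its exponential type is at most $\tau_j$, where $\tau_j=2\sigma$ for $j\in I$ and
$\tau_j=\sigma/k$ otherwise. Bernstein's inequality gives
\[
\|\tilde u_j\|_\infty\le e^{\tau_j^2/2},\qquad
\|\tilde u_j'\|_1\le2e^{\tau_j^2/2}.
\]
On bounded functions of exponential type, convolution with $\varphi$ equals the
absolutely convergent series $\sum_r(1/2)^r(d/dx)^{2r}/r!$. Multiplying the two
series shows that $\tilde u_j*\varphi=u_j$. It follows that
$\|\tilde u_j-u_j\|_1\le\|\tilde u_j'\|_1E|Z|\le2e^{\tau_j^2/2}$.

Put $\Lambda_0=4k(2k)^d\exp\{2d\sigma^2+\sigma^2/(2k)\}$. In each product, change
one factor at a time, bounding that change in $L^1$ and the other factors in
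$L^\infty$. This yields
\begin{gather*}
\int|\tilde H(y-z\one)-H(y-z\one)|\,dz\le\Lambda_0,\\
\int|\tilde H(y-z\one)-\tilde H(y'-z\one)|\,dz\le\Lambda_0\|y-y'\|_\infty .
\end{gather*}
With \eqref{approx}, these prove the last two claims for
$\Lambda=\Lambda_0+CL$. They also show that the integrand of \eqref{Tsigma} has
$L^1$ norm at most $|M(y)|+\Lambda$, so Fubini's theorem applies. The
coordinates of $Y$ are independent, so
$E\tilde H(Y-z\one)=H(\theta-z\one)$. Thus $ET_\sigma(Y)=f(\theta)$.
\end{proof}

Now let $\log\lambda\ge C_3\sqrt k\,L^2$, and take $\sigma$ as in
Algorithm~\ref{alg}. Then $\sigma^2\ge L$. For $C_3$ large enough, both
$\Lambda$ and $\sqrt{2\log k}+2$ are at most $\lambda^{1/4}$. One record changes
$T_\sigma(Y^c)$ by at most $\Lambda\varepsilon\le\lambda\varepsilon/2$, so the
procedure is $\varepsilon$-DP.

Put $W_0=T_\sigma(Y^c)-M(\theta)$. By Lemma~\ref{est}, \eqref{naive} and
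\eqref{clip},
\[
|EW_0|\le CL/\sigma+\lambda^{-3}\le CL^{3/2}\rho,\qquad
EW_0^2\le4\sqrt\lambda .
\]
Hence $EW^2\le4\sqrt\lambda+\lambda^2/2\le\lambda^2$ and
$\Bias\le CL^{3/2}\rho$. The density of $\lambda\xi/2$ is at most $1/\lambda$ and
is Lipschitz with constant $2/\lambda^2$. A Taylor expansion of
$E\hat F(x-W_0)$ therefore gives
\[
\lambda\,\Err\le\sup_\beta\bigl(|EW_0|+EW_0^2/\lambda\bigr)\le CL^{3/2}\rho .
\]
This completes the proofs of the upper bounds.

\section{Proofs of the Lower Bounds}

\subsection{A Bound from a Path of Priors}

We use Markov's inequality for polynomials: a real polynomial $P$ of degree at
most $d$ satisfies $\max_{[0,1]}|P'|\le2d^2\max_{[0,1]}|P|$. For probability
measures $\pi_0,\pi_1$ and complex $w$, write $\pi_w=(1-w)\pi_0+w\pi_1$. In this
appendix the letters $d$, $f$, $u$ and $\sigma$ are defined anew.

\begin{lemma}\label{path}
Let $\pi_0,\pi_1$ be probability measures on $[-\sqrt n,\sqrt n]$. Let
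$0<\Delta\le\lambda/7$, $0<\eta<1$, $p>0$, $K\ge0$ and $\omega\ge2$. Suppose that
\begin{enumerate}
\item[(P1)] $\pi_0(\{\Delta\})=0$ and $\pi_1(\{\Delta\})\ge p$;
\item[(P2)] $\int_{(0,\infty)\setminus\{\Delta\}}(2\Delta+x)\,d\pi_i(x)
\le\eta\Delta/k$ for $i=0,1$;
\item[(P3)] $\|\pi_w*\varphi\|_1\le1+K/k$ for all complex $w$ with
$|w|\le\omega$.
\end{enumerate}
For $0<u\le(k-1)p$, put
\[
d=\frac{K+\log\{2\lambda^2/(\eta\Delta)^2\}}{\log\omega},\qquad
\Gamma(t)=t(1-e^{-u})-6\eta-\frac{8d^2u}{(k-1)p}.
\]
Then every procedure with spread at most $\lambda$, private or not, satisfies
\[
\Bias\ge\frac\Delta2\,\Gamma(1),\qquad
\lambda\,\Err\ge\frac{\sqrt3\,\Delta}{8}\,\Gamma(t_0),
\]
where $t_0=1-(1+\Delta/\lambda)^2/3\ge1/2$.
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to a bounded statistic.} Let
$A=\lambda^2/(\eta\Delta)\ge7\lambda$. We construct a statistic $g$ with
$|g|\le A$ whose mean $f(\theta)$ satisfies
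\begin{equation}\label{red}
|f(\theta)|\le M(\theta)+b\ \text{ if }M(\theta)\ge0,\qquad
f(\theta)\ge t\Delta-b\ \text{ if }M(\theta)=\Delta,
\end{equation}
for a suitable pair $(t,b)$.

For the bias, let $h$ be clipping to $[-A,A]$ and let $g=h(T)$. We have
$|h(x)-x|\le x^2/(4A)$. If $M\ge0$, then
$|f|\le M+|Eh(W)|\le M+\Bias+\eta\Delta$. If $M=\Delta$, then
$ET^2\le4\lambda^2$, so $f\ge\Delta-\Bias-\eta\Delta$. Thus \eqref{red} holds
with $t=1$ and $b=\Bias+\eta\Delta$.

For the bootstrap error, let
\[
h(x)=\int_0^x\Bigl(1-\frac{s^2}{3\lambda^2}\Bigr)_+ds,\qquad
g=h(T)-\int h\,d\hat F .
\]
Since $\int h'=4\lambda/\sqrt3$, we have $|g|\le A$, and integration by parts
gives
\[
\bigl|f(\theta)-E\{h(W+M)-h(W)\}\bigr|\le4\lambda\,\Err/\sqrt3 .
\]
The expectation here lies in $[0,M]$ when $M\ge0$. When $M=\Delta$, it is at
least $\int_0^\Delta\{1-E(W+s)^2/(3\lambda^2)\}\,ds\ge t_0\Delta$. Thus
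\eqref{red} holds with $t=t_0$ and $b=4\lambda\,\Err/\sqrt3$.

By sufficiency, we may replace $g$ by its conditional expectation given $Y$.
Both conclusions will follow from
\begin{equation}\label{goal}
2b/\Delta\ge\Gamma(t)+2\eta .
\end{equation}
This is trivial if $b>\Delta$, so assume $b\le\Delta$.

\emph{Step 2: a steep rise.} For $w\in[0,1]$, set $\theta_k=0$ and draw
$\theta_1,\dots,\theta_{k-1}$ independently from $\pi_w$. Let
$F(w)=Ef(\theta)$. Let $I$ be the event that some coordinate equals $\Delta$, and
$J$ the event that some coordinate lies in $(0,\infty)\setminus\{\Delta\}$.

Outside $J$ we have $M=\Delta1_I$. On $J$, the quantity $M+\Delta$ is at most the
sum of $2\Delta+\theta_j$ over the coordinates in
$(0,\infty)\setminus\{\Delta\}$. So (P2) gives
$E\{(M+\Delta)1_J\}\le\eta\Delta$. By \eqref{red},
\[
f\ge t\Delta1_I-b-(M+\Delta)1_J .
\]
Put $w_0=u/\{(k-1)p\}\le1$. From these facts, \eqref{red} and (P1),
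\begin{equation}\label{rise}
\max_{[0,1]}|F|\le3\Delta,\qquad F(0)\le b+\eta\Delta,\qquad
F(w_0)\ge t\Delta(1-e^{-u})-b-\eta\Delta .
\end{equation}

\emph{Step 3: low degree.} The formula
\[
F(w)=\int g(y)\,\varphi(y_k)\prod_{j<k}(\pi_w*\varphi)(y_j)\,dy
\]
shows that $F$ is a real polynomial. By (P3), $|F(w)|\le Ae^K$ for complex
$|w|\le\omega$. By Cauchy's estimate, its $r$th coefficient is at most
$Ae^K\omega^{-r}$ in absolute value. Its truncation $P$ to degree
$\lfloor d\rfloor$ therefore satisfies
\[
\max_{[0,1]}|F-P|\le2Ae^K\omega^{-d}=\eta\Delta .
\]
Hence $|P|\le4\Delta$ on $[0,1]$, and Markov's inequality gives
$F(w_0)-F(0)\le8d^2\Delta w_0+2\eta\Delta$. Comparison with \eqref{rise} proves
\eqref{goal}.
\end{proof}

\subsection{Theorem~\ref{sharp}}

Fix $\kappa\in(0,1/2)$. With $\delta_x$ the point mass at $x$, take
\[
\Delta=(1-\kappa)\sqrt{2\log k},\quad p=k^{\kappa^2-1},\quad
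\pi_0=\delta_0,\quad \pi_1=(1-p)\delta_0+p\delta_\Delta .
\]
This is a sparse mixture on the detection boundary studied by \citet{donoho}.
By \eqref{A}, $\Delta\le\min\{\lambda/7,\sqrt n\}$. Conditions (P1) and (P2) are
immediate.

For (P3), let $\ell=e^{\Delta Z-\Delta^2/2}$ and $s=1/(1-\kappa)\in(1,2)$. Then
$E\ell=1$, $E\ell^s=k^\kappa$ and $p^s=k^{-1-\kappa}$. For complex $z$,
\[
|1+z|\le1+\operatorname{Re}z+\min\{|z|^2/2,\,2|z|\}
\le1+\operatorname{Re}z+2|z|^s .
\]
So, for $|w|\le2$,
\[
\|\pi_w*\varphi\|_1=E|1+wp(\ell-1)|\le1+8p^s(E\ell^s+1)\le1+16/k .
\]
Thus (P3) holds with $\omega=2$ and $K=16$.

For fixed $u$ and $\eta$, we have $d\le k^{o(1)}$ and
$(k-1)p\sim k^{\kappa^2}$, so the last term of $\Gamma$ tends to zero. Let
$k\to\infty$, and then let $u\to\infty$, $\eta\to0$ and $\kappa\to0$.
Lemma~\ref{path} gives $\Bias\ge(1-o(1))\sqrt{2\log k}/2$. If
$\lambda/\sqrt{\log k}\to\infty$, then $t_0\to2/3$, and
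\[
\lambda\,\Err\ge(1-o(1))\frac{\sqrt3}{12}\sqrt{2\log k}
=(1-o(1))\sqrt{\frac{\log k}{24}} .
\]
These bounds match \eqref{halfbound}. \qed

\subsection{Theorem~\ref{rate}(i)}

Let $\nu=\nu^+-\nu^-$ be a nonzero signed measure of total mass zero, with total
variation $\|\nu\|$. We associate with it the probability measures
$\pi_0=2\nu^-/\|\nu\|$ and $\pi_1=2\nu^+/\|\nu\|$. They satisfy
\begin{equation}\label{jordan}
\|\pi_w*\varphi\|_1\le1+2|w|\,\|\nu*\varphi\|_1/\|\nu\| .
\end{equation}
We shall choose a large absolute constant $C_1$, and then a large absolute
constant $C_2$. Put
\[
q=\lceil C_1L\rceil,\quad \sigma^2=\frac{C_2L}{\rho^2},\quad
\Delta=\frac1{20\sigma q},\quad p=u=\frac1{4\sqrt q},\quad \eta=\frac u{100}.
\]
Since $L\le2\sqrt k$, we have $\sigma^2\le2C_2\log(k\lambda)$. This is at most
$n$ when $C_0$ is large enough.

\emph{Step 1: matching moments on one side.} Let
\[
\nu_0=\binom{2q}{q}^{-1}\sum_{j=-q}^q(-1)^j\binom{2q}{q+j}\,
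\delta_{\Delta(1-j^2)} .
\]
It has mass $1$ at $\Delta$, its other atoms are nonpositive, and
$\|\nu_0\|=4^q/\binom{2q}q\le2\sqrt q$. It annihilates polynomials of degree
less than $q$, because the sum is a difference of order $2q$ in $j$.

\emph{Step 2: removing low frequencies.} Fix a real even Schwartz function $G$
whose Fourier transform $\int e^{isx}G(x)\,dx$ is $1$ for $|s|\le1$ and $0$ for
$|s|\ge2$. Put $G_\sigma(x)=\sigma G(\sigma x)$ and $\chi=\nu_0*G_\sigma$.
Bernstein's inequality and the identity
$xG_\sigma^{(q)}=(xG_\sigma)^{(q)}-qG_\sigma^{(q-1)}$ give
\[
\|G_\sigma^{(q)}\|_1\le C(2\sigma)^q,\qquad
\|xG_\sigma^{(q)}\|_1\le Cq(2\sigma)^q/\sigma\le Cq^2\Delta(2\sigma)^q .
\]
Expand each $G_\sigma(x-\Delta+\Delta j^2)$ around $x-\Delta$, with an integral
remainder of order $q$. The polynomial terms cancel by Step 1. The remainders
involve translates of $G_\sigma^{(q)}$ by at most $\Delta q^2$. Hence
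\[
\int(2\Delta+|x|)\,|\chi(x)|\,dx
\le Cq^{5/2}\Delta\,\frac{(2\sigma\Delta q^2)^q}{q!}
\le Cq^{5/2}e^{-q}\Delta ,
\]
where we used $q!\ge(q/e)^q$ and $e/10<1/e$. Choose $C_1$ so that, for every
$k\ge2$,
\begin{equation}\label{junk}
\int(2\Delta+|x|)\,|\chi(x)|\,dx\le\frac{\eta\Delta}{2k}.
\end{equation}
The measure $\nu_1=\nu_0-\chi(x)\,dx$ has $\|\nu_1\|\le3\sqrt q$, and its Fourier
transform vanishes on $[-\sigma,\sigma]$.

\emph{Step 3: localization.} Let $d\nu_2=e^{-x^2/2}d\nu_1$. Then
\[
(\nu_2*\varphi)(y)=\frac{e^{-y^2/4}}{\sqrt{2\pi}}\int e^{-(x-y/2)^2}d\nu_1(x).
\]
Since $e^{-x^2}=Ee^{i\sqrt2Zx}$, the integral is at most
$\|\nu_1\|P(\sqrt2|Z|>\sigma)\le\|\nu_1\|e^{-\sigma^2/4}$ in absolute value. So
$\|\nu_2*\varphi\|_1\le\sqrt2\|\nu_1\|e^{-\sigma^2/4}$.

Let $\nu_3$ be the restriction of $\nu_2$ to $[-\sigma,\sigma]$, and let
$\nu=\nu_3-\nu_3(\R)\delta_0$. We have
$\|\nu_3-\nu_2\|\le\|\nu_1\|e^{-\sigma^2/2}$ and
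$|\nu_3(\R)|\le\|\nu_3*\varphi\|_1$. Consequently, for $C_2$ large enough,
\[
\|\nu*\varphi\|_1\le15\sqrt q\,e^{-\sigma^2/4}\le\frac{e^{-\sigma^2/8}}{2k}.
\]
Also $\nu(\R)=0$, $\nu(\{\Delta\})=e^{-\Delta^2/2}\ge1/2$ and
$1\le\|\nu\|\le4\sqrt q$.

\emph{Step 4: conclusion.} The measures $\pi_0,\pi_1$ associated with $\nu$
satisfy (P1). On $(0,\infty)\setminus\{\Delta\}$ they have densities at most
$2|\chi|$, so \eqref{junk} gives (P2). By \eqref{jordan}, (P3) holds with $K=1$
and $\omega=e^{\sigma^2/8}$. With $C',c'>0$ depending only on $C_1$,
\begin{gather*}
d\le\frac{C\{\log\lambda+\log(\sigma q)\}}{\sigma^2}
\le\frac{C\sqrt k}{C_2L}+\frac{C'}{\sqrt{C_2}},\\
\sqrt{(k-1)p}\ge c'\sqrt k\,L^{-1/4}\ge c' .
\end{gather*}
Taking $C_2$ large gives $d^2\le(k-1)p/100$. Since $1-e^{-u}\ge u/2$, we get
$\Gamma(t)\ge u(0.25-0.06-0.08)\ge u/10$ for $t\ge1/2$. By Lemma~\ref{path}, both
$\Bias$ and $\lambda\,\Err$ are at least $c\Delta u\ge cL^{-2}\rho$. \qed

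\subsection{Theorem~\ref{rate}(ii)}

Here $\rho=1$. For $k$ below any bound depending on $a$, the claim follows from
part (i), so we may assume that $k$ is large. Put
\[
\zeta=(1-2a)/5,\qquad q=\lceil\zeta\log k\rceil,\qquad
\Delta^2=q\,e^{-1-2/\zeta}\le\log k .
\]
Let $\ell_0,\dots,\ell_q$ be the Lagrange basis polynomials for the nodes
$x_j=-j\Delta/q$, $0\le j\le q$. The measure
$\nu=\delta_\Delta-\sum_j\ell_j(\Delta)\delta_{x_j}$ annihilates polynomials of
degree at most $q$. Moreover,
\[
|\ell_j(\Delta)|=\prod_{i\ne j}\frac{q+i}{|i-j|}\le\binom{2q}q\binom qj,
\]
so $\|\nu\|\le2\cdot8^q$. The associated measures $\pi_0,\pi_1$ therefore satisfy
(P1) with $p=8^{-q}$. They satisfy (P2) trivially.

The measure $\nu$ is supported in $[-\Delta,\Delta]$. The $q$th Hermite
polynomial has second moment $q!$, so $\|\varphi^{(q)}\|_1\le\sqrt{q!}$. Taylor's
formula gives
\[
\frac{\|\nu*\varphi\|_1}{\|\nu\|}\le\frac{\Delta^q}{\sqrt{q!}}
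\le\Bigl(\frac{e\Delta^2}q\Bigr)^{q/2}=e^{-q/\zeta}\le\frac1k .
\]
By \eqref{jordan}, (P3) holds with $\omega=2$ and $K=4$.

Take $u=1$ and $\eta=1/100$. Then $d\le C_ak^a$, with $C_a$ depending only on
$a$. Since $\zeta\log8\le1/2-a$, we also have $(k-1)p\ge k^{a+1/2}/16$. Hence
$d^2/\{(k-1)p\}\to0$, and $\Gamma(t)\ge1/5$ for $t\ge1/2$ and large $k$. By
Lemma~\ref{path}, both $\Bias$ and $\lambda\,\Err$ are at least
$c\Delta\ge c_a\sqrt{\log k}$. \qed

\subsection{The Corollaries}

For Corollary~\ref{logsq}(a), apply Theorem~\ref{rate}(ii) with
$\lambda=\sqrt n$ and $a=1/(2+\gamma)$. For part (b), apply
Theorem~\ref{rate}(i) with $\lambda=n^s$. Then
$L^{3/2}\rho=O\{(\log\log n)^{3/2}(\log n)^{-\gamma/4}\}\to0$. In both cases
\eqref{A} holds for large $n$.

For Corollary~\ref{unif}, take $\varepsilon=1$ and $\lambda=10\sqrt{\log k}$. Use
Theorem~\ref{rate}(ii) with $a=1/4$ for large $k$, and Theorem~\ref{rate}(i) for
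the finitely many remaining $k$. For the last assertion, if the spread were
bounded along a subsequence, Theorem~\ref{rate}(i) with a fixed $\lambda$ would
keep $\Err$ away from zero along it. \qed

\end{document}
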